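# The Cost of Switching Sides in Coopetitive Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a coopetitive polymatrix game, a manipulator pays to alter her opponents' payoffs and tries to finish with the highest total. Mahesh, Bishop, Dinh and Tran-Thanh showed that an infinitesimal payment per round can be enough, and proposed switching sides between batches of rounds to keep payments low. We determine how large the *total* payment may have to be. The horizon $T$ is known, payoff changes are bounded, and the manipulator must win against all opponents whose regret stays $O(\sqrt T)$.

We first take any three-player polymatrix game that non-adaptive policies win by a linear margin at cost $o(T)$. We prove that two batches and cost $O(T^{9/10})$ suffice. We then construct such a game, with $2\times2\times4$ actions, in which every policy needs cost $\Omega(T^{9/10})$, even if it is adaptive, randomized and fully informed. For games won by constant policies, the tight exponent is $3/4$. With $N$ opponents, only two of whom have a choice of action, it is $1-1/(2F_{2N+1})$, where $F_n$ is the $n$-th Fibonacci number.

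## 1 Introduction

A player who wants to finish first among three may need to favour one opponent for a while and then favour the other. Mahesh et al. [1] study this problem when the player can also alter her opponents' payoffs, at a price. Their *dominance solvable policies* repeat one alteration throughout, and their *batch coordination policies* change it halfway. In their main example, the social distancing game, an arbitrarily small alteration wins in the long run.

Over a finite horizon, however, a learner can ignore a subsidy that is too small. This paper asks how far the total cost can be reduced in games where infinitesimal alterations win.

The difficulty is that a no-regret guarantee does not restart when the manipulator switches sides. A subsidy for one action leaves an opponent with negative regret for the others, which he can later spend on disobeying her. His disobedience can in turn hand negative regret to the other opponent. We determine exactly how far this effect can compound. Our contributions are the following.

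- **An upper bound.** Suppose that non-adaptive policies win a three-player game by a linear margin at cost $o(T)$. Then, against regret $R$, two batches and cost $O(T^{4/5}R^{1/5})$ suffice (Theorem 4.2). The constant depends on the game, but the exponent does not.
- **A matching lower bound.** In an explicit game, this cost is necessary for all policies (Theorem 6.2). The no-regret opponents in this bound are chosen to defeat the given policy.
- **More batches and opponents.** Both results allow additional opponents who have no choice of action but must also be beaten. With $B$ batches and at least $B$ opponents, the worst-case cost is $\Theta(T(R/T)^{1/F_{2B+1}})$.

When $R$ is a large constant times $\sqrt T$, the costs are as follows. The last three rows range over games that are cheaply winnable in the sense of Definition 3.

| Games | Worst-case total cost |
|---|---|
| Social distancing game | $\Theta(T^{1/2})$ |
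| Three players, won by constant policies | $\Theta(T^{3/4})$ |
| Three players | $\Theta(T^{9/10})$ |
| $N$ opponents, two with a choice of action | $\Theta(T^{1-1/(2F_{2N+1})})$ |

In particular, the exponent in the last row approaches $1$ exponentially fast as players are added.

### 1.1 Related Work

The model, the type-II policies that serve as our building block, and the idea of batches come from [1], which gives no rates for the total cost. The proof of its batch guarantee (Theorem 4.4 there) treats the second half of the game symmetrically with the first. That step needs more than no-regret. An otherwise indifferent opponent, paid $\varepsilon$ for one action in the first half and $\varepsilon$ for another in the second, can keep the first action and have no regret. We do not use that theorem.

The closest rates concern steering learners to a single action profile, following Monderer and Tennenholtz [2]. Against regret $O(\sqrt T)$, Ma, Wu and Zhu [3] obtain costs $O(\sqrt T)$ and $O(T^{3/4})$. Zhang et al. [4] obtain $O(T^{3/4})$ for pure equilibria of normal-form games, and show that a constant budget can fail. Kolumbus, Halpern and Tardos [5] study payments made by a participant. In these works a payment may depend on the other learners' actions, which our manipulator cannot arrange.

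Widmer, Huang and He [6] observe that external regret obstructs steering toward changing targets, with essentially the example above, and assume adaptive regret instead. Negative regret is also an obstacle for Zhang, Lin, Chen and Sandholm [7], whose principal can send signals. We know of no earlier tight bound on the cost of this effect in the present model.

Play against no-regret learners more generally is studied in [8, 9, 10]. We borrow two standard devices. One is a learner who follows a script and reverts to a no-regret algorithm when necessary, as in [9]. The other is to bound an objective by a weighted sum of regrets, as in smoothness arguments [11].

## 2 Preliminaries

Player 1 is the manipulator, and her opponents are players $2,\dots,N+1$, where $N\ge2$. Players 1, 2 and 3 choose actions $i,j,k$ from finite sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$. Any further opponents have one action each. The case $N=2$ is the three-player setting of [1]. Each original payoff $u_p^0(i,j,k)$ is a sum of terms involving $p$ and one other player.

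A *move* of the manipulator is a triple $(i,b,c)$, with $b\in\mathbb R^{\mathcal A_2}$ and $c\in\mathbb R^{\mathcal A_3}$. It adds $b_j$ to player 2's payoff and $c_k$ to player 3's, and subtracts the *cost* $\|b\|+\|c\|$ from her own. Unmarked norms are maximum norms. We require $\|b\|,\|c\|\le L$ for an arbitrary fixed $L\ge1$.

In [1] she alters whole matrices, and $b,c$ are the changes in the row she plays. Altering other rows, or the payoff of a player with one action, cannot increase her lead over anyone. Note also that, for fixed actions, no move increases any of her leads.

A *stage* is a triple $s=(x,b,c)$, where $x$ is a mixed action. Let $u_p^s(j,k)$ be the expected payoff of player $p$, and let $g_p^s=u_1^s-u_p^s$ be her lead over $p$. The polymatrix structure gives fixed matrices $A_2,A_3$ such that $u_2^s-A_2$ depends only on $s$ and $j$, and $u_3^s-A_3$ only on $s$ and $k$.

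The *regret vector* $r^s(j,k)$ has coordinates
$$u_2^s(j',k)-u_2^s(j,k)\quad(j'\in\mathcal A_2),\qquad u_3^s(j,k')-u_3^s(j,k)\quad(k'\in\mathcal A_3).$$
It is affine in $s$. We extend functions of $(j,k)$ linearly to distributions and signed vectors. If $\mu$ is a Nash equilibrium of the game between players 2 and 3 at $s$, then $r^s(\mu)\le0$.

An action is *weakly dominant* if it is a best response to every action of the other learner. The Fibonacci numbers begin $F_0=0$, $F_1=F_2=1$.

## 3 Problem Setting

The game lasts $T$ rounds, and $T$ is known. Players act simultaneously, randomize independently, and may observe all past moves and actions. A *policy* maps each history to a distribution over moves. The manipulator *wins* if her total payoff, net of cost, is at least that of every opponent. Let $\mathcal R_t$ be the sum of the realized regret vectors in the first $t$ rounds.

**Definition 1 ($R$-learner).** Player $p\in\{2,3\}$ is an $R$-learner if, whatever the others do,
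$$\mathbb E\Big[\max_{0\le t\le T}\ \max_{a\in\mathcal A_p}\mathcal R_t(a)\Big]\le R.$$

Hedge with step size $T^{-1/2}$ has mixed-strategy regret $O(\sqrt T)$ at every $t\le T$ [12]. By Doob's inequality, it is an $O(\sqrt T)$-learner.

**Definition 2 (Batch policy).** A $B$-batch policy divides the rounds into at most $B$ fixed intervals. In each interval it draws moves independently from a fixed distribution. We allow $B=\infty$, and call these policies non-adaptive.

The policies of [1] have one or two batches.

**Definition 3 (Cheaply winnable game).** A game is cheaply winnable with $B$ batches if there is $\gamma>0$ with the following property. For every constant $\kappa$, there are $B$-batch policies for infinitely many horizons $T$, with expected total cost $o(T)$. Against every pair of $\kappa\sqrt T$-learners, each of them finishes at least $\gamma T$ ahead of all opponents with probability at least $1/2$.

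Constants below may depend on the game, on $L$ and on a failure probability $\delta$, but not on $T$ or $R$.

## 4 Winning Policies with Sublinear Cost

We first explain informally where the exponents come from. Call the number of rounds that an opponent can spoil with one unit of regret his *leverage*.

Suppose that the last batch breaks ties with subsidies $\varepsilon$. Player 3 then has leverage $1/\varepsilon$. Player 2 can also afford $1/\varepsilon$ deviations per unit, but each may hand player 3 a unit of negative regret. His leverage is therefore $1/\varepsilon^2$.

Now suppose that the leverages in some batch are $(P,Q)$. The subsidies in the preceding batch must be of order at most $1/P$ and $1/Q$, or they would finance the later batch's ruin. In that preceding batch, player 3 can afford $Q$ deviations per unit, and each may hand player 2 a unit worth $P$. Player 2 can afford $P$ deviations, each worth $PQ$. Thus
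$$(P,Q)\longmapsto(P^2Q,\;PQ),$$
and the exponents of $1/\varepsilon$ run through $(2,1),(5,3),(13,8),\dots$

### 4.1 Certified Batch Policies

Leverage is made precise by a *multiplier*, a vector $\Lambda=(\lambda,\nu)\ge0$ indexed by the actions of players 2 and 3. Put
$$v_p(s,\Lambda)=\min_{j,k}\big[g_p^s(j,k)+\Lambda\cdot r^s(j,k)\big].$$

**Definition 4 (Certificate).** A certificate of margin $\gamma$ consists of stages $s_1,\dots,s_B$, fractions $\tau_\ell\ge0$ summing to $1$, and, for each opponent $p$, multipliers
$$\Lambda_1^p\ge\dots\ge\Lambda_B^p\ge0\qquad\text{with}\qquad\sum_\ell\tau_\ell\,v_p(s_\ell,\Lambda_\ell^p)\ge\gamma.$$
Its *weight* is $W=1+\max_p\|\Lambda_1^p\|_1$. Its policy plays the stages in order, using $s_\ell$ for $\tau_\ell T$ rounds up to rounding.

The requirement that multipliers decrease accounts for the regret carried between batches.

**Theorem 4.1.**

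1. *Let $R\ge\sqrt T$. Against any pair of $R$-learners, the policy of a certificate finishes at least $\gamma T-O(WR)$ ahead of all opponents with probability at least $1-\delta$.*
2. *If a game is cheaply winnable with $B\le\infty$ batches, then it has certificates of a fixed positive margin with at most $\min(B,N)$ stages, all of arbitrarily small cost.*

### 4.2 Bounding the Total Cost

Theorem 4.1 places no bound on the weight. We show that certificates can always be rebuilt so that their weight grows no faster than in the recursion above.

**Theorem 4.2.** *Suppose that a game as in Section 2 is cheaply winnable with $B\le\infty$ batches. Let $B'=\min(B,N)$ and $\delta>0$. There is $\kappa$ such that, whenever $\sqrt T\le R\le T/\kappa$, some $B'$-batch policy of total cost at most*
$$\kappa\,T\,(R/T)^{1/F_{2B'+1}}$$
*wins by $\Omega(T)$ with probability at least $1-\delta$ against every pair of $R$-learners.*

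For three players, $B'\le2$ and $F_5=5$.

## 5 Social Distancing Game

In the main example of [1], three players choose positions on a clock face, and each earns the sum of her circular distances to the other two. This game is far from the worst case.

**Proposition 5.1.** *For each $\delta\in(0,1)$ there is $\kappa$ such that, when $\kappa\sqrt T\le R\le T/\kappa$, the least budget that wins the social distancing game with probability $1-\delta$ against all $R$-learners is $\Theta(R)$.*

## 6 Rendezvous Game

Fix $1\le B\le N$ and let $m=\max(B,2)$. The manipulator picks a site $i\in[B]$ and wants both learners to join her. Player 2 picks a site $j\in[m]$. He likes her company and dislikes that of player 3.

Player 3 picks either a plain site $k\in[m]$ or a *bet* $\ell^*$ with $\ell\in[B]$. The bet takes him to site $\ell$ and succeeds if the manipulator is there without player 2. Write $|k|$ for his location. The payoffs are
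$$
\begin{aligned}
u_1^0&=-H\big(\mathbf 1[j\ne i]+\mathbf 1[k\ne i]\big),\\
u_2^0&=\phi_2(i)+\mathbf 1[j=i]-\mathbf 1[j=|k|],\\
u_3^0&=\phi_3(i)+\begin{cases}0&\text{if }k\in[m],\\ 4\cdot\mathbf 1[i=\ell]-4\cdot\mathbf 1[j=\ell]-2&\text{if }k=\ell^*,\end{cases}\\
u_p^0&=\phi_p(i)\qquad(p\ge4).
\end{aligned}
$$
A bet always counts as $k\ne i$. We set $\eta=10^{-5}B^{-4}$, $H=32B/\eta$, and
$$\phi_{\ell+1}(i)=16\big(1-2B\,\mathbf 1[i=\ell]\big)\quad(\ell\in[B]),\qquad \phi_p=-16\quad(p>B+1).$$

This is a polymatrix game, which we denote by $\Gamma_{B,N}$. The terms $\phi_p$ do not affect regret. They force the manipulator to switch sides, since she can beat opponent $\ell+1$ only by spending time at site $\ell$.

### 6.1 Winning Strategy for a Manipulator

She visits the sites in turn, and at each one she subsidizes both learners for joining her. Every batch is a dominance solvable type-II policy in the sense of [1].

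**Proposition 6.1.** *The game $\Gamma_{B,N}$ is cheaply winnable with $B$ batches.*

### 6.2 A Lower Bound for All Policies

No use of feedback or randomization improves on Theorem 4.2 in this game.

**Theorem 6.2.** *For every $\delta>0$ there is $\kappa$ such that the following holds in $\Gamma_{B,N}$ whenever $\kappa\sqrt T\le R\le T$. For every policy, there is a pair of $R$-learners against which*
$$\mathbb P\Big(\text{she wins and her total cost is at most }\eta\,T\,(R/T)^{1/F_{2B+1}}\Big)\le\delta.$$
*If the policy is deterministic or non-adaptive, each learner needs to observe only what his own actions would have earned in past rounds.*

The learners share no randomness, and each satisfies his regret bound however the others behave.

For $R=\kappa\sqrt T$, the game $\Gamma_{2,2}$ has $2\times2\times4$ actions and costs $\Theta(T^{9/10})$ to win. The game $\Gamma_{1,2}$ costs $\Theta(T^{3/4})$, and the four-player game $\Gamma_{3,3}$ costs $\Theta(T^{25/26})$.

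## 7 Conclusions and Further Work

An infinitesimal cost per round can conceal an almost linear total. Among cheaply winnable three-player polymatrix games, the worst case against regret of order $\sqrt T$ is exactly $T^{9/10}$. One switch of sides attains this bound, and adaptivity cannot lower it.

Several questions remain. Our upper bound does not cover three or more opponents with a choice of action, or games that only adaptive policies can win cheaply. Its proof uses compactness and gives no polynomial-time algorithm. Finally, the lower bound concerns the whole class of no-regret opponents, and particular algorithms may be cheaper to beat.

## A Proofs

### A.1 Plans and Certificates

Fix a policy. Its *mean stage* $s_t$ is the conditional expectation of its move in round $t$, given the history. By convexity, the cost of $s_t$ is at most the conditional expected cost. A *plan* assigns to each history a joint distribution $\mu_t$ of the learners' next actions.

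**Lemma A.1.** *Let $R\ge\kappa\sqrt T$ with $\kappa$ large. Suppose that a plan always keeps every coordinate of every partial sum of $r^{s_t}(\mu_t)$ at most $R/4$. If an event has probability at least $1-\delta$ under the plan, then it has probability at least $1-2\delta$ under some pair of $R$-learners.*

*Proof.* Sample from the plan using independent seeds, one per round. The difference between $\mathcal R_t$ and the partial sum above is a martingale with bounded increments. By Kolmogorov's inequality, with probability at least $1-2\delta$ the event occurs and no realized regret ever exceeds $R/2$. Fix seeds for which this remains true.

Each learner follows his part of the resulting deterministic rule until his own regret exceeds $R/2$, and then starts Hedge. Whatever the others do, his expected maximum regret is at most $R/2+O(\sqrt T)\le R$. On the event just described, neither learner switches. ∎

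Let $G$ bound all $|g_p^s|$. Averaging over a Nash equilibrium gives
$$v_p(s,\Lambda)\le G\quad\text{for all }s\text{ and }\Lambda.\tag{1}$$

**Proof of Theorem 4.1.** *Part 1.* In a round of batch $\ell$, the realized value of $g_p+\Lambda_\ell^p\cdot r$ has absolute value $O(W)$ and conditional mean at least $v_p(s_\ell,\Lambda_\ell^p)$. Its total is therefore at least $\gamma T-O(W)$, plus a martingale term of expected absolute value $O(W\sqrt T)$.

Let batch $\ell$ end at time $t_\ell$, and put $\Lambda_{B+1}^p=0$. The regret terms sum to
$$\sum_\ell(\Lambda_\ell^p-\Lambda_{\ell+1}^p)\cdot\mathcal R_{t_\ell}\le W\max_{t,a}\mathcal R_t(a).$$
The right side is nonnegative and has expectation at most $2WR$. Markov's inequality gives the claim.

*Part 2.* Take $\kappa$ from Lemma A.1 with $\delta=1/10$. Take a policy from Definition 3 with $T$ large. Its mean stages $s_t$ are deterministic. For each opponent $p$, consider the linear program over distributions $\mu_1,\dots,\mu_T$:
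$$\text{minimize }\sum_t g_p^{s_t}(\mu_t)\quad\text{subject to}\quad\sum_{t'\le t}r^{s_{t'}}(\mu_{t'})\le0\ \text{ for all }t.$$
Nash equilibria are feasible. The optimum is at least $\gamma T/2$. Otherwise, Chebyshev's inequality and Lemma A.1 would give learners who hold her lead over $p$ below $\gamma T$ with probability $0.8$.

Let $\Lambda_t^p$ be the sum of optimal dual vectors for the constraints at times $t,\dots,T$. These multipliers decrease with $t$, and strong duality gives $\sum_t v_p(s_t,\Lambda_t^p)\ge\gamma T/2$. Average the multipliers within each batch. This preserves their order, and it preserves the inequality because $v_p$ is concave in $\Lambda$.

For fixed $\varepsilon>0$, stages of cost above $\varepsilon$ occupy $o(T)$ rounds. By (1), deleting them leaves a certificate of margin $\gamma/4$. Finally, maximize the margin over the fractions $\tau_\ell$, keeping everything else fixed. Apart from nonnegativity, this linear program has one equality and $N$ inequalities, and its variables are the fractions and the margin. An optimal vertex therefore has at most $N$ nonzero fractions. Deleting the other batches preserves the order of the multipliers. ∎

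### A.2 Rebuilding One Batch

Fix a mixed action $x$, sets $J\subseteq\mathcal A_2$ and $K\subseteq\mathcal A_3$, and a matrix $h^p$ for each opponent. Write $\bar s=(x,0,0)$. Matrix inequalities are entrywise.

We call $(x,J,K,h)$ *enforceable* if there is $\kappa$ with the following property. For all $P,Q\ge1$ and $\varepsilon_2,\varepsilon_3>0$ with $\sigma:=P\varepsilon_2+Q\varepsilon_3\le1/\kappa$, there are a stage $s=(x,b,c)$ and multipliers $\Lambda^p=(\lambda^p,\nu^p)$ such that:

- the cost of $s$ is at most $\kappa(\varepsilon_2+\varepsilon_3)$;
- each $\Lambda^p$ is at least $P$ on $J$, at least $Q$ on $K$, and zero elsewhere;
- $\Lambda^p\cdot r^s\ge h^p-\kappa\sigma$ for each $p$;
- with $M=\max(P,Q)$ and $\varepsilon_0=\min(\varepsilon_2,\varepsilon_3)$, the pair $(\max_p\|\lambda^p\|_1,\max_p\|\nu^p\|_1)$ is at most $\kappa$ times one of
$$\Big(\frac P{\varepsilon_2\varepsilon_3},\frac P{\varepsilon_3}\Big),\qquad\Big(\frac Q{\varepsilon_2},\frac Q{\varepsilon_2\varepsilon_3}\Big),\qquad\Big(\frac M{\varepsilon_0},\frac M{\varepsilon_0}\Big).\tag{2}$$

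**Lemma A.2.** *Let $j_0\in J$ and $k_0\in K$. Suppose that, at $\bar s$, the action $j_0$ is weakly dominant, every $j\in J$ is a best response to $k_0$, and every $k\in K$ is a best response to $j_0$. If $h^p(j_0,k_0)\le0$ for all $p$, then $(x,J,K,h)$ is enforceable.*

*Proof.* Take $b=\varepsilon_2e_{j_0}$ and $c=\varepsilon_3e_{k_0}$. For every $p$, take
$$\lambda=P\mathbf 1_J+Xe_{j_0},\qquad\nu=Q\mathbf 1_K+Ye_{k_0},\qquad Y=\kappa_1P/\varepsilon_3,\quad X=\kappa_2Y/\varepsilon_2.$$
The entry of $\Lambda\cdot r^s$ at $(j_0,k_0)$ is at least $-O(\sigma)$. In the rest of row $j_0$, the term $Q\mathbf 1_K$ contributes a nonnegative amount, so the entries are at least $Y\varepsilon_3-O(P)$. In the other rows they are at least $X\varepsilon_2-O(P+Q+Y)$. Here $P\le Y$ and $Q\le1/\varepsilon_3\le Y$. Choosing $\kappa_1$ and then $\kappa_2$ large proves the claim, with the first pair in (2). ∎

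**Lemma A.3.** *Let $s_n\to\bar s$. Suppose that multipliers $\Lambda_n^p$ vanish outside $J\cup K$ and tend to infinity in every coordinate of $J\cup K$. Suppose also that the ratios $\Lambda_n^p(a)/\Lambda_n^q(a)$ are bounded on $J\cup K$, and that*
$$\Lambda_n^p\cdot r^{s_n}\ge h^p-o(1)\quad\text{for all }p.$$
*Then $(x,J,K,h)$ is enforceable.*

*Proof.* Changing the manipulator's mixed action changes a learner's payoff by a function of his own action only. We may therefore assume that $s_n=(x,b_n,c_n)$, with $b_n,c_n\to0$. We pass to subsequences freely and usually omit $n$ and $p$. Bars denote limits.

Write $\lambda=W_2y$ and $\nu=W_3z$, with $y,z$ probability vectors. The matrix $C=\Lambda\cdot r^{s_n}$ is bounded below, and
$$C(j,k)=W_2\big[u_2(y,k)-u_2(j,k)\big]+W_3\big[u_3(j,z)-u_3(j,k)\big].\tag{3}$$

**Case 1: $J$ or $K$ is empty.** If both are empty, then $h^p\le0$ and zero multipliers suffice. By symmetry, suppose that only $K$ is empty.

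Evaluate (3) at a best response $j$ to $k$. It becomes a sum of nonpositive terms whose coefficients tend to infinity. Since the sum is bounded below, every action of $J$ is weakly dominant at $\bar s$. Let $j_0$ maximize $b_n$ over $J$ along a subsequence. Then $C(j_0,\cdot)\le0$, so $h^p(j_0,\cdot)\le0$ for all $p$.

Take $b=\varepsilon_2e_{j_0}$, $c=0$ and $\lambda=P\mathbf 1_J+(\kappa_1/\varepsilon_2)e_{j_0}$. The first part of $\lambda$ contributes at least $-O(\sigma)$ everywhere. The second contributes zero in row $j_0$ and at least $\kappa_1$ elsewhere. A large $\kappa_1$ suffices.

**Facts for the remaining cases.** Now let $J$ and $K$ be nonempty. Let $S\subseteq J$ and $S'\subseteq K$ be the supports of $\bar y$ and $\bar z$, and call $S\times S'$ the *core*. By the ratio assumption, these sets do not depend on $p$. Nor does it depend on $p$ whether $W_3/W_2$ tends to zero, to infinity, or to a positive number.

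Since $C(y,z)=0$ and $C$ is bounded below,
$$y_jz_k\,C(j,k)=O(1)\quad\text{for all }j,k.\tag{4}$$
Summing over $k$ gives $\lambda_j[u_2(y,z)-u_2(j,z)]=O(1)$. This and its counterpart for player 3 yield
$$\bar u_2(j,\bar z)=\bar u_2(\bar y,\bar z)\quad(j\in J),\qquad\bar u_3(\bar y,k)=\bar u_3(\bar y,\bar z)\quad(k\in K).\tag{5}$$

**Case 2: $W_3/W_2\to0$.** The case of an infinite limit is symmetric. Dividing (3) by $W_2$ shows that every action of $S$ is weakly dominant at $\bar s$. By (5), every $j\in J$ is then a best response to every $k\in S'$.

Let $E(j,k)$ be the first term of (3). We have $E\ge-O(W_3)$ and $\sum_jy_jE(j,k)=0$. For $j,j'\in S$, (4) gives
$$E(j,k)-E(j',k)=C(j,z)-C(j',z)=O(1).$$
Since $y(S)\to1$ and $W_3\to\infty$, it follows that $E(j,k)\le o(W_3)$ for all $j\in S$ and all $k$. Dividing (3) by $W_3$ shows that $\bar z$ is a best response to each $j\in S$ at $\bar s$. By (5), so is every $k\in K$.

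Consequently, on the core,
$$C(j,k)=W_2(y\cdot b_n-b_{n,j})+W_3(z\cdot c_n-c_{n,k}).$$
Along a subsequence, let $j_0$ maximize $b_n$ over $S$ and let $k_0$ maximize $c_n$ over $S'$. This pair minimizes $C$ over the core for every $p$. The mass of the core under $y\otimes z$ tends to $1$, while $C(y,z)=0$ and $C$ is bounded below. Hence $C(j_0,k_0)\le o(1)$, so $h^p(j_0,k_0)\le0$. Lemma A.2 applies.

**Case 3: $W_3/W_2$ has a positive finite limit.** Let $Z_n$ be the value of $W_2$ for $p=2$. For every $p$, put $w_2=W_2/Z_n$ and $w_3=W_3/Z_n$. We may assume that these have positive limits. Collect the parameters as
$$\pi=\big(b,\ c,\ (w_2,w_3,y,z)_p\big).$$
Let $\pi$ range over the affine space in which each $y$ and $z$ is a signed vector with sum $1$, supported on $J$ and $K$ respectively.

Let $\Psi(\pi)$ be the right side of (3) with $w_2,w_3$ in place of $W_2,W_3$, taken jointly for all $p$. This is a polynomial map, $C=Z_n\Psi(\pi_n)$, and $\bar\Psi:=\Psi(\bar\pi)\ge0$. By (5) and nonnegativity, $\bar\Psi$ vanishes on $J\times S'$ and on $S\times K$. Let $\mathcal L$ be the derivative at $\bar\pi$ of the core entries of $\Psi$.

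*Step 1: some direction $\xi$ has $\mathcal L\xi\ge h$ on the core.* For $(j,k)$ in the core, put $\alpha=e_j-\bar y$ and $\beta=e_k-\bar z$. Define $\widetilde\Psi(j,k)=\Psi(y+\alpha,z+\beta)$. Expanding in two ways, and using $\Psi(y,z)=0$, gives
$$\widetilde\Psi(j,k)=\Psi(j,k)+\Psi(j,z-\bar z)+\Psi(y-\bar y,k)+\Psi(y-\bar y,z-\bar z),\tag{6}$$
$$\widetilde\Psi(j,k)=-w_2\,u_2(\alpha,z)-w_3\,u_3(y,\beta)-\alpha^{\mathsf T}(w_2A_2+w_3A_3)\beta.\tag{7}$$
By (6) and the zeros of $\bar\Psi$, the derivative of $\widetilde\Psi$ at $\bar\pi$ is also $\mathcal L$.

The three expressions $u_2(\alpha,z)$, $u_3(y,\beta)$ and $\alpha^{\mathsf T}(w_2A_2+w_3A_3)\beta$ are affine in $\pi$. Along $\pi_n$ they are $O(1/Z_n)$, because $C(\alpha,z)$, $C(y,\beta)$ and $C(\alpha,\beta)$ are bounded by (4). In particular they vanish at $\bar\pi$. Replacing the first two prefactors in (7) by their limits therefore gives
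$$Z_n\widetilde\Psi(\pi_n)=\mathcal L\big(Z_n(\pi_n-\bar\pi)\big)+o(1),$$
and both sides are bounded.

Next we claim that the last three terms of (6), multiplied by $Z_n$, are at least $-o(1)$ along $\pi_n$. The vectors $y-\bar y$ and $z-\bar z$ tend to zero and are nonnegative outside $S$ and $S'$. The matrix $C$ is bounded on the core and bounded below everywhere. This handles every summand except those of $C(y-\bar y,z-\bar z)$ with exactly one index in $S$ or $S'$, and those are $o(1)$ by (4).

Thus $Z_n\widetilde\Psi(\pi_n)\ge h-o(1)$. The range of a finite-dimensional linear map is closed, so a subsequential limit provides $\xi$.

*Step 2: a direction that adds mass on $J\cup K$.* Let $\hat y$ and $\hat z$ be uniform on $J$ and $K$. Define $\xi'$ by leaving $w_2,w_3$ fixed and setting
$$\dot y=\hat y-\bar y,\qquad\dot z=\hat z-\bar z,\qquad\dot b_j=-\bar u_2(j,\hat z),\qquad\dot c_k=-\bar u_3(\hat y,k).$$
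The components $\dot b,\dot c$ do not depend on $p$, as required. The derivative of $u_2(\alpha,z)$ in this direction is $-\bar u_2(\alpha,\bar z)=0$, and similarly for player 3. By (7), $\mathcal L\xi'=0$.

*Step 3: the new stage.* Put
$$V=M/\varepsilon_0,\qquad\pi=\bar\pi+(\xi+\kappa_1M\xi')/V,\qquad\Lambda=(Vw_2y,\ Vw_3z).$$
Then $\pi-\bar\pi=O(\varepsilon_0)$, and $V\varepsilon_0^2=M\varepsilon_0\le\sigma$. For small $\sigma$ we have $Vy_j\ge\kappa_1M/|J|-\|\xi\|$ on $J$, and likewise for $z$. A large $\kappa_1$ therefore makes $\Lambda\ge M$ on $J\cup K$. By Taylor expansion, $V\Psi(\pi)$ is at least $h-O(\sigma)$ on the core and at least $-O(M)$ elsewhere.

Finally, add $\kappa_2\varepsilon_0$ to $b$ on $S$ and to $c$ on $S'$. Entry $(j,k)$ changes by
$$\kappa_2M\Big[w_2\big(y(S)-\mathbf 1[j\in S]\big)+w_3\big(z(S')-\mathbf 1[k\in S']\big)\Big].$$
Both $y(S)$ and $z(S')$ are $1-O(\varepsilon_0)$. Core entries thus lose only $O(\sigma)$, while a large $\kappa_2$ raises all other entries above $h$. The cost is $O(\varepsilon_0)$ and the multipliers are $O(V)$, which gives the third pair in (2). ∎

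### A.3 The Upper Bound

**Proof of Theorem 4.2.** Theorem 4.1 gives a sequence of certificates of margin $\gamma>0$, with at most $B'$ stages whose costs tend to zero. Pass to a subsequence on which the fractions and stages converge, say to $\tau_\ell$ and $\bar s_\ell=(x_\ell,0,0)$.

By (1), deleting the batches with $\tau_\ell=0$ loses only $o(1)$ of the margin. In the remaining batches, (1) and the positive margin force all the values $v_p$ to be bounded. Hence all matrices $\Lambda_\ell^p\cdot r^{s_\ell}$ are bounded below.

Add a small fixed multiple of $\sum_q\Lambda_\ell^q$ to each $\Lambda_\ell^p$. This preserves the order of the multipliers, loses at most $\gamma/2$ of the margin, and bounds the ratios between different opponents' multipliers. Pass to a further subsequence on which all coordinates converge in $[0,\infty]$ and $v_p(s_\ell,\Lambda_\ell^p)\to\bar v_\ell^p$. Then $\sum_\ell\tau_\ell\bar v_\ell^p\ge\gamma/2$.

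Let $J_\ell\cup K_\ell$ be the coordinates with infinite limit. These sets do not depend on $p$, and they shrink as $\ell$ increases. Let $\Phi_\ell^p$ be the limit on the other coordinates, extended by zero. Put
$$h_\ell^p=\bar v_\ell^p-g_p^{\bar s_\ell}-\Phi_\ell^p\cdot r^{\bar s_\ell}.$$
Lemma A.3, applied to the divergent coordinates, shows that $(x_\ell,J_\ell,K_\ell,h_\ell)$ is enforceable.

Fix a small constant $\omega>0$, and let $\varepsilon>0$ be small. We rebuild the batches from last to first, adding $\Phi_\ell^p$ to the multiplier supplied by enforceability.

- For the last batch, use $P=Q=1$ and $\varepsilon_2=\varepsilon_3=\varepsilon$.
- For an earlier batch, let $P,Q\ge1/\varepsilon$ bound the $\ell_1$ norms of the two parts of the next batch's multipliers. Use $\varepsilon_2=\omega/P$ and $\varepsilon_3=\omega/Q$.

The new multipliers decrease. On $J_\ell\cup K_\ell$ this follows from the choice of $P,Q$, and elsewhere it is inherited from the limits. Every stage costs $O(\varepsilon)$, and its values are at least $\bar v_\ell^p-O(\omega+\varepsilon)$. For small $\omega$ and $\varepsilon$, we obtain a certificate of margin $\gamma/4$.

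It remains to bound its weight. We claim that, after $n$ batches have been rebuilt, the two norms are $O(\varepsilon^{-a})$ and $O(\varepsilon^{-a'})$ for some $a,a'\ge1$ with
$$\max(a,a')\le F_{2n+1},\qquad a+a'\le F_{2n+2}.$$
For $n=1$, (2) gives $(2,1)$, $(1,2)$ or $(1,1)$. Taking $P,Q$ to be constant multiples of $\varepsilon^{-a},\varepsilon^{-a'}$, the next exponents are
$$(2a+a',\ a+a'),\qquad(a+a',\ a+2a'),\qquad\text{or}\qquad\big(2\max(a,a'),\ 2\max(a,a')\big).$$
In the first two cases, the maximum is at most $F_{2n+1}+F_{2n+2}=F_{2n+3}$, and the sum is at most $F_{2n+1}+2F_{2n+2}=F_{2n+4}$. The third case obeys the same bounds, since $3F_{2n+1}\le2F_{2n+2}$ for $n\ge1$.

The weight is therefore $O(\varepsilon^{-D})$, where $D=F_{2B'+1}$. Take $\varepsilon$ to be a large constant times $(R/T)^{1/D}$. This is small enough when $R\le T/\kappa$ and $\kappa$ is large. Part 1 of Theorem 4.1 then gives a lead of $\gamma T/8$ at cost $O(\varepsilon T)$. ∎

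### A.4 The Two Games

**Proof of Proposition 5.1.** The three pairwise distances on a clock sum to at most $12$, with equality if two of the points are opposite. Hence standing opposite either other player is always a best response.

For the upper bound, she plays 12 and subsidizes position 6 by $\varepsilon$ for both learners. A multiplier of order $1/\varepsilon$ on their two actions 6 certifies margin $6-3\varepsilon$. Apply Theorem 4.1 with $\varepsilon$ a large constant times $R/T$.

For the lower bound, let the learners stay at 3 and 9, each switching to Hedge if his regret exceeds $R/2$. While they stay, their regret is at most twice her expenditure. A budget of $R/4$ therefore never causes a switch. Before manipulation, she earns $6$ per round and they earn $18$ together, so she loses. ∎

**Proof of Proposition 6.1.** In batch $\ell$, take $x=e_\ell$, $J=K=[m]$, $j_0=k_0=\ell$ and $h^p=g_p^{\bar s}(\ell,\ell)-g_p^{\bar s}$.

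Ignoring the terms $\phi_p$, player 2 earns at least $0$ from $\ell$ and at most $0$ from any other site. All his actions earn $0$ against $k=\ell$. Against $j=\ell$, player 3 earns $0$ from plain sites and $-2$ from bets. So Lemma A.2 applies.

Work backwards, choosing $P,Q$ to dominate the next batch's multipliers and then taking the subsidies sufficiently small. The leads $g_p^{\bar s}(\ell,\ell)=-\phi_p(\ell)$ average to $16$ over $\ell$. Equal fractions therefore give certificates of margin $15$ and arbitrarily small cost. Apply part 1 of Theorem 4.1 to each certificate with a sufficiently large $T$. ∎

### A.5 The Lower Bound

Put $\zeta=1/(100B)$. In each round, let $(x,b,c)$ be the mean stage, and let $\mu$ be a Nash equilibrium of it, chosen by a fixed measurable rule. Call the round an *$\ell$-round* if
$$x_\ell\,\mu(\ell,\ell)\ge1-\zeta\qquad\text{and}\qquad\|b\|+\|c\|\le\zeta.$$
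In an $\ell$-round, each learner has a *gap* $d$ and a *probe* of any rate $f\le1/2$.

- **Player 2.** Let $j'\ne\ell$ maximize $u_2(j',\ell)$, and put $d=u_2(\ell,\ell)-u_2(j',\ell)$. His probe alters $\mu$ by moving mass $f$ from $(\ell,\ell)$ to $(j',\ell^*)$.
- **Player 3.** Let $k'\in[m]\setminus\{\ell\}$ maximize $c_{k'}$, and put $d=c_\ell-c_{k'}$. His probe moves mass $f$ from $(\ell,\ell)$ to $(\ell,k')$.

In the next lemma, regrets are expected one-round regrets at the mean stage.

**Lemma A.4.** *In an $\ell$-round, the following hold for either learner.*

1. *His gap satisfies $d\le2(\|b\|+\|c\|)$.*
2. *If $d>0$, then under $\mu$ his regret for each plain site other than $\ell$ is at most $-d$.*
3. *Under his probe, his regret for $\ell$ is at most $f\max(d,0)$. All other regrets of both learners are at most $0$.*
4. *Under player 2's probe, player 3's regret for every plain site is at most $-f$. Under player 3's probe, player 2's regret for every site other than $\ell$ is at most $-f$.*

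*Proof.* We ignore the terms $\phi_p$, and set $x_j=0$ for $j>B$. For $j\ne\ell$,
$$u_2(\ell,k)-u_2(j,k)=u_2(\ell,\ell)-u_2(j,\ell)+\mathbf 1[|k|\ne\ell]+\mathbf 1[|k|=j].\tag{8}$$

*Player 2.* His gap is $x_\ell-1-x_{j'}+b_\ell-b_{j'}\le2\|b\|$. If $d>0$, then (8) shows that $\ell$ beats every other site by at least $d$ in every column. He therefore plays $\ell$ under $\mu$, which gives part 2.

The columns $\ell$ and $\ell^*$ are identical for him, so his probe adds exactly $fd$ to each of his regrets. In the new cell, player 3 earns at least $1.9$, compared with at most $0.01$ at $(\ell,\ell)$. The payoff of a plain site does not depend on $j$, so player 3's regret for each plain site falls by at least $f$.

*Player 3.* He plays $\ell$ with positive probability under $\mu$, so his equilibrium payoff is $c_\ell$. Hence $0\le d\le2\|c\|$, and part 2 holds. His probe adds $fd$ to each of his regrets. By (8), it lowers player 2's regret for each $j\ne\ell$ by at least $f$. It leaves player 2's regret for $\ell$ unchanged.

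*Bets.* It remains to bound player 3's regret for a bet. Under either probe, mass at least $0.49$ stays at $(\ell,\ell)$, where this regret is at most $-1.9$. On the moved mass it is at most $0$. The remaining mass is at most $0.01$, and there it is at most $9$. The total is negative. ∎

**Proof of Theorem 6.2.** Put
$$\varepsilon=(R/T)^{1/F_{2B+1}},\qquad\theta_n=\frac{\varepsilon^{F_n}}{2B},\qquad T_0=\Big\lfloor\frac T{12B^2}\Big\rfloor.$$
Then $\theta_n\le1/2$ and
$$\theta_n=2B\,\theta_{n-1}\theta_{n-2}.\tag{9}$$
Since $T\ge\kappa^2$, we may assume that $T_0\ge T/(13B^2)$.

**The plan.** Play proceeds in phases. Each phase has an index $n\ge2$ and a set $U$ of sites. Initially $n=2B+1$ and $U=[B]$.

The *prober* is player 2 when $n$ is odd and player 3 when $n$ is even. His rate and threshold are
$$(f,\theta)=\begin{cases}(\theta_{n-1},\theta_{n-2})&\text{if }n\ge3,\\(\theta_0,\theta_1)&\text{if }n=2.\end{cases}$$
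A round is *active* if it is an $\ell$-round for some $\ell\in U$. An active round is *paid* if the prober's gap is at least $\theta$, and is a *probing* round otherwise. The learners play his probe in probing rounds and play $\mu$ in all other rounds.

A phase ends after $T_0$ active rounds. At least $T_0/(2B)$ of these share both a site $\ell$ and a type, paid or probing. Select such a group, and update as follows.

| Phase | Selected type | Next index | Next set |
|---|---|---|---|
| $n$ odd | probing | $n-1$ | $U$ |
| $n\ge4$ even | probing | $n-1$ | $U\setminus\{\ell\}$ |
| $n\ge4$ | paid | $n-2$ | $U\setminus\{\ell\}$ |
| $n=3$ | paid | stop | |
| $n=2$ | either | stop | |

After stopping, the learners play $\mu$ in every round. There are at most $2B$ phases, and $|U|=\lfloor n/2\rfloor\ge1$ in each.

**The plan has low regret.** By part 3 of Lemma A.4, positive regret in a phase of index $n$ accrues only to the prober, and only for sites in $U$. For each such site, it totals at most $T_0\theta_{n-1}\theta_{n-2}$.

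Suppose that this phase is not the first. In each selected round of the preceding phase, the current prober had regret at most $-\theta_n$ for every site in the current $U$. This is part 2 of the lemma if those rounds were paid, and part 4 if they were probing rounds. By (9), those rounds contributed at most
$$-\frac{T_0\theta_n}{2B}=-T_0\theta_{n-1}\theta_{n-2}.$$

So the positive regret of each later phase is cancelled in advance, and different phases use disjoint groups of rounds for this. Only the first phase is uncovered. Every partial sum is therefore at most $T_0\theta_{2B+1}/(2B)\le R/4$, as Lemma A.1 requires.

**What a cheap win requires.** Call a round a *miss* unless $i=j=k$. If she wins, she also wins when the same actions are scored by the original payoffs.

Her original payoff is never positive. If she uses site $\ell$ fewer than $T/(4B)$ times, opponent $\ell+1$ averages more than $8-6>0$. So she must use every site of $[B]$ at least $T/(4B)$ times. Also, player 2 averages at least $-32B$, and each miss costs her at least $H$. So there are at most $\eta T$ misses.

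We have $\varepsilon T\ge R\ge\kappa\sqrt T$. By Chebyshev's inequality, with probability at least $1-\delta/2$, her total cost, the number of misses and all site counts are within $\eta\varepsilon T$ of the sums of their conditional expectations. On this event, a win at cost at most $\eta\varepsilon T$ would imply
$$\sum_t\big(\|b_t\|+\|c_t\|\big)\le2\eta\varepsilon T,\qquad\sum_t q_t\le2\eta T,\qquad\sum_t x_{t,\ell}\ge\frac T{5B}\quad(\ell\in[B]).\tag{10}$$
Here $(x_t,b_t,c_t)$ is the mean stage and $q_t$ is the conditional probability of a miss. We show that (10) is impossible.

**Suppose that the plan stops.** If the last selected rounds were paid, their threshold was $\theta_1$. By part 1 of Lemma A.4, the first sum in (10) is at least
$$\frac{T_0}{2B}\cdot\frac{\theta_1}2\ge\frac{\varepsilon T}{104B^4}>2\eta\varepsilon T.$$
Otherwise they were probing rounds of rate $\theta_0$. The moved mass always produces a miss, so the second sum is at least $T_0/(4B^2)>2\eta T$.

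**Suppose that the plan does not stop.** Take a site $\ell$ in the final set $U$. All $\ell$-rounds were active, so there were at most $2BT_0\le T/(6B)$ of them.

Call a round *irregular* if it is not an $\ell'$-round for any $\ell'$. The learners play $\mu$ in such a round. If $q_t\le\zeta/2$, then $\sum_{\ell'}x_{\ell'}\mu(\ell',\ell')\ge1-\zeta/2$. Some $x_{\ell'}$ is then at least $1-\zeta/2$, and its term in the sum is at least $1-\zeta$. Hence every irregular round has $q_t>\zeta/2$ or $\|b_t\|+\|c_t\|>\zeta$.

By (10), there are at most $6\eta T/\zeta\le\zeta T$ irregular rounds. In an $\ell'$-round with $\ell'\ne\ell$, we have $x_{t,\ell}\le\zeta$. Therefore
$$\sum_tx_{t,\ell}\le\frac T{6B}+2\zeta T<\frac T{5B},$$
which again contradicts (10).

Under the plan, a win at cost at most $\eta\varepsilon T$ thus has probability at most $\delta/2$. Lemma A.1 gives the required pair of $R$-learners.

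Finally, the plan depends only on the mean stages. If the policy is deterministic or non-adaptive, fixing the seeds in Lemma A.1 determines a single sequence of action pairs. Each learner can follow his part of that sequence, using only his own payoff vectors to monitor his regret and to run Hedge. ∎
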